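# A short proof of the bound on the number of ordered regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planar ordered Weber problem the weighted distances to $M$ existing facilities are sorted before they are summed. For a polyhedral gauge with $G$ extreme points, Rodríguez-Chía, Nickel, Puerto and Fernández showed that the bisectors divide the plane into $O(M^4G^2)$ ordered regions.

In this note we give a short proof of this bound which uses neither the structure of bisectors nor Euler's formula. Each region receives a point that is determined by only four of the facilities. No general position assumption is needed, regions of every dimension are counted, and the argument carries over to any fixed dimension.

**Key words:** Location theory, ordered Weber problem, polyhedral gauges, ordered regions, Helly's theorem

## 1 Introduction

Ordered objective functions have become a standard way of treating the median, center and centdian problems within one model. A general account can be found in the book of Nickel and Puerto [8].

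Let $B\subset\mathbb R^2$ be a bounded convex polygon with extreme points $e_1,\dots,e_G$ and with the origin in its interior, and let $\gamma$ be its gauge. For existing facilities $a_1,\dots,a_M\in\mathbb R^2$ with non negative weights $w_1,\dots,w_M$ we write
$$f_i(x)=w_i\gamma(x-a_i).$$
If $f_{(1)}(x)\le\dots\le f_{(M)}(x)$ are these numbers in sorted order and $\lambda_1,\dots,\lambda_M\ge 0$, the ordered Weber problem reads
$$\min_{x\in\mathbb R^2}F(x)=\sum_{i=1}^M\lambda_i f_{(i)}(x).\tag{1}$$

The polynomial algorithms of Rodríguez-Chía, Nickel, Puerto and Fernández [10] rest on their Theorem 2.1: the bisectors $\{x: f_i(x)=f_j(x)\}$ divide the plane into $O(M^4G^2)$ ordered regions. Their proof shows that bisectors are piecewise linear, bounds the number of pieces of each by $O(G)$, counts the crossings of pairs of bisectors, and applies Euler's formula. Bisectors may overlap or have interior points, and the last two steps do not treat these cases explicitly. We know of no other proof for general $G$. For the unweighted rectangular norm, Escoffier, Spanjaard and Tydrichová [4] show that the maximum number of strict rankings is $\Theta(M^4)$, again through a study of bisectors. The Euclidean case is treated by Good and Tideman [6].

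The proof given here does not examine bisectors. A point of the plane is fixed by two conditions, and each condition compares at most two facilities. This accounts for the factor $M^4$. Four facilities have $4G$ fundamental lines, and this accounts for the factor $G^2$.

The devices we use are known in discrete geometry. Counting objects through small defining sets underlies the work of Clarkson and Shor [3]. Closest to our argument are Fogel, Halperin and Weibel [5] and Weibel [11], who recognize a face of a Minkowski sum by an extreme corner that is already present in a sum of few summands. Aronov et al. [2] use a related count for arrangements of polyhedra. The use of Helly's theorem to find few constraints that fix an optimum is classical (see Amenta [1]), and so is shifting inequalities by $\varepsilon$ when counting sign conditions (see Pollack and Roy [9]). Our contribution is to apply these devices to ordered regions.

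Section 2 fixes the definitions and Section 3 contains the proof. Section 4 treats higher dimensions and finite dominating sets, and closes with some conclusions.

## 2 Geometrical properties

We begin with the objects to be counted. The sign of a real number is $-$, $0$ or $+$.

**Definition 2.1.** *The ranking of a point $x$ is the list of signs of $f_i(x)-f_j(x)$ for $i<j$. An ordered region is a connected component of the set of all points with a given ranking.*

These are the pieces of the subdivision induced by the bisectors, which is what [10] introduces under this name and counts. The regions without ties are the components of the complement of the bisectors. We count the regions with ties as well. The same name is also used in [10] for the closed sets
$$O_\sigma=\{x: f_{\sigma_1}(x)\le\dots\le f_{\sigma_M}(x)\},\qquad \sigma\text{ a permutation},$$
and we return to these after the theorem.

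The *fundamental lines* of $a_i$ are the $G$ lines $a_i+\mathbb R e_g$. Let $h_{ig}$ be an affine function whose zero set is $a_i+\mathbb Re_g$. A *face* of a family of lines is a nonempty set obtained by prescribing, for each line, whether a point lies on it, on its one side or on its other side. A family of $m$ lines has at most $\binom m2$ vertices, $m^2$ edges and $1+m+\binom m2$ open faces, hence at most $2m^2+1$ faces in all.

The gauge is linear on the cone spanned by two consecutive extreme points of $B$. Therefore:

> **(A)** On each face of the fundamental lines of $a_i$, the function $f_i$ agrees with an affine function.

We fix one such affine function for each $i$ and each face. Property (A) is all that the proof needs to know about $\gamma$.

**Definition 2.2.** *A cell is a nonempty set obtained by prescribing the signs of all the functions $h_{ig}$ and $f_i-f_j$.*

Given a cell $C$, the signs of $h_{i1},\dots,h_{iG}$ select a face $T_i$, and with it the affine function $\varphi_i$ that agrees with $f_i$ on $T_i$. Thus $C$ is the solution set of a linear system, namely the one prescribing the signs of
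$$h_{ig}\quad(1\le i\le M,\ 1\le g\le G)\qquad\text{and}\qquad\varphi_i-\varphi_j\quad(1\le i<j\le M).\tag{2}$$
In particular $C$ is convex. Since the ranking is constant on $C$, every ordered region is a union of cells, and it is enough to count cells.

## 3 The number of ordered regions

We use Helly's theorem [7, Section 1.3]: if finitely many convex sets in $\mathbb R^n$ have no common point, then some at most $n+1$ of them have no common point. The following consequence is well known. Recall that a nonempty closed convex set has a unique point of least Euclidean norm.

**Lemma 3.1.** *Let $p$ be the least norm solution of a finite system of linear equations and weak linear inequalities in $\mathbb R^n$. Then there are at most $n$ of the conditions such that $p$ is the least norm solution of every subsystem containing them.*

*Proof:* The convex set $U=\{x:\|x\|_2<\|p\|_2\}$ and the solution sets of the individual conditions have no common point. Hence some at most $n+1$ of these sets have none, and $U$ is among them because $p$ lies in all the others. A subsystem containing the remaining conditions is satisfied by $p$ and by no point of $U$. □

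**Theorem 3.1.** *For any facilities, weights and polyhedral gauge as in Section 1, the number of cells, and hence the number of ordered regions, is $O(M^4G^2)$. For $M\ge4$ it is at most*
$$N=75\binom M4\,(32G^2+1).$$

*Proof:* Repeating a facility does not change the cells, so we may assume $M\ge4$.

In the system (2) of each cell, replace every "$>0$" by "$\ge\varepsilon$" and every "$<0$" by "$\le-\varepsilon$". There are finitely many cells, so one small $\varepsilon>0$ keeps all these systems solvable. Let $p(C)$ be the least norm solution of the modified system of $C$. Since $p(C)\in C$, different cells have different points, and we count the points.

Each condition involves at most two facilities. By Lemma 3.1 with $n=2$, there is a set $I$ of four facilities such that $p(C)$ is the least norm solution of those conditions which involve only facilities in $I$.

This subsystem, including the functions $\varphi_i$ for $i\in I$, is determined by three choices:

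1. the set $I$, in $\binom M4$ ways;
2. the face of the $4G$ fundamental lines of $I$ that contains $C$, in at most $2(4G)^2+1$ ways;
3. the order on $C$, with ties, of the four numbers $f_i$, $i\in I$, in at most $75$ ways.

Hence there are at most $N$ points $p(C)$. □

This completes the proof of Theorem 2.1 of [10]. By the lower bound in [4], the exponent of $M$ cannot be reduced even for $G=4$. The consequences for the closed sets $O_\sigma$ are immediate.

**Corollary 3.1.** *Let $M\geq 4$.*

*i) At most $N$ of the sets $O_\sigma$ are needed to cover the plane.*

*ii) At most $N$ of them contain a point without ties. If no bisector has interior points, at most $N$ of them have interior points.*

*iii) If no point lies in $O_\sigma$ for more than $t$ permutations $\sigma$, then at most $tN$ of them are nonempty.*

*Proof:* Each $O_\sigma$ is a union of cells and each cell lies in some $O_\sigma$. This gives i) and iii). A cell without ties lies in $O_\sigma$ for exactly one $\sigma$. Moreover, finitely many closed sets without interior points cannot cover a nonempty open set. This gives ii). □

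Some condition on ties is necessary here. As the next example shows, the statement in [10] must be understood as a bound on the subdivision, and not on the number of all distinct closed sets $O_\sigma$.

*Example 3.1.* Take the Tchebychev norm and $M=2m$. For $k=1,\dots,m$ let $a_{2k-1}=(0,3k)$ and $a_{2k}=(3,3k)$, both with weight $(4m)^k$. Consider the points $x_k=(1,3k)$ for $k=0,\dots,m$.

All unweighted distances from these points to the facilities lie in $[1,3m]$, so at each $x_k$ the weights rank the pairs strictly in the order $1,\dots,m$. At $x_k$ every pair $j\ne k$ is tied, while $f_{2k-1}(x_k)<f_{2k}(x_k)$ for $k\ge1$.

For $K\subseteq\{1,\dots,m\}$ let $\sigma^K$ exchange $2k-1$ and $2k$ for each $k\in K$ and fix the other indices. For $k\ge 1$ we have $x_k\in O_{\sigma^K}$ if and only if $k\notin K$. Thus we obtain $2^{M/2}$ distinct sets. Each contains a neighborhood of $x_0$, because all the ties persist near $x_0$.

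## 4 Extensions

### 4.1 Higher dimensions

Since only property (A) was used, the proof applies to more general functions. Faces, cells and ordered regions in $\mathbb R^n$ are defined as before, with hyperplanes in place of lines.

**Theorem 4.1.** *Let $n$ be fixed and $f_1,\dots,f_M:\mathbb R^n\to\mathbb R$. Assume that for each $i$ we are given $H\ge1$ hyperplanes such that $f_i$ is affine on each of their faces. Then the number of cells, and hence of ordered regions, is $O(M^{2n}H^n)$.*

*Proof:* First, $m\ge n$ hyperplanes have at most $(3m)^n$ faces. Indeed, after shifting by $\varepsilon$ as above, Lemma 3.1 gives each face a point that is determined by $n$ of the hyperplanes and a sign for each.

Now assume $M\ge2n$ and repeat the proof of Theorem 3.1. Lemma 3.1 yields $n$ conditions, hence a set $I$ of $2n$ indices. There are $\binom M{2n}$ choices for $I$, at most $(6nH)^n$ for the face, and at most $(2n)^{2n}$ for the order. □

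For a gauge whose unit ball is a polytope in $\mathbb R^n$, $n\ge2$, take the linear hyperplanes spanned by the $(n-2)$-dimensional faces of the ball, translated to $a_i$. Before translation they contain the boundaries of the cones over the facets, so the assumption holds with $H$ the number of these faces. Each facility may have its own gauge, with $H$ the largest of these numbers, and the weights may have either sign.

### 4.2 A finite dominating set

The bound is used in [10] to solve (1) when $F$ is not convex. The cells provide the required set of candidates.

**Corollary 4.1.** *The cells consisting of a single point form a set of $O(M^4G^2)$ points, independent of $\lambda$, which contains an optimal solution of the planar problem (1) for every $\lambda\ge0$.*

*Proof:* On a cell $C\subseteq O_\sigma$ we have $F=\sum_i\lambda_i\varphi_{\sigma_i}$, and by continuity this holds on the closure $\overline C$. The polyhedron $\overline C$ lies in a translate of a cone spanned by two consecutive extreme points of $B$, so it contains no line. As $F\ge0$, its minimum over $\overline C$ is attained at a vertex $v$.

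It remains to see that $\{v\}$ is a cell. Let $x$ lie in the cell of $v$. The closures $\overline{T_i}$ and $\overline C$ are obtained by making the strict inequalities weak. Hence $v\in\overline{T_i}$ implies $x\in\overline{T_i}$, and $f_i=\varphi_i$ at both points for all $i$. Every function in (2) that vanishes at $v$ therefore vanishes at $x$. Since $v$ is a vertex, $x=v$. □

### 4.3 Conclusions

We have obtained the bound $O(M^4G^2)$ from Helly's theorem and the number of faces of a family of lines. The argument makes no distinction between degenerate and generic instances, and it is the same in every fixed dimension. The dependence on $M$ in the plane is best possible. We have not determined whether the factor $G^2$ can be reduced.
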